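# The Evaluation Complexity of Projected Searches for Bound-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected search examines an objective function along a piecewise-linear path that may have one kink for each variable. The quasi-Wolfe search of Ferry, Gill, Wong and Zhang removes every kink from the interval of uncertainty before it uses polynomial interpolation. This paper determines how many evaluations the kinks must cost.

An interpolant is proposed that uses two gradient vectors and remains accurate across any number of kinks. It gives a quasi-Wolfe step in $(1+o(1))\log_2K$ evaluations, where $K$ is a ratio of curvature to tolerance that does not involve the number of kinks. If the Hessian is Lipschitz continuous, the leading constant is reduced to $\frac12$. Both constants are optimal. The second is optimal even for convex quadratics with condition number at most two, for which one trial step would suffice on a straight line.

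An exact search is exponentially more expensive. For a quadratic on a path with $N$ kinks, minimization to normalized accuracy $\varepsilon$ requires $\Theta(\min\{N,\varepsilon^{-1/3}\})$ evaluations with a deterministic method, and $\Theta(\min\{N,\varepsilon^{-2/7}\})$ with a randomized method. The generalized Cauchy point requires $\Theta(N)$ evaluations.

## 1 Introduction

Consider the problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad x\in\Omega=\{x:\ell\le x\le u\},\tag{BC}
$$

where $\nabla f$ has Lipschitz constant $L$ on $\Omega$. Let $x\in\Omega$, and let $p$ be a feasible descent direction at $x$. The projection of $x+\alpha p$ onto $\Omega$ is the vector $x(\alpha)$ with components

$$
x_i(\alpha)=x_i+p_i\min\{\alpha,\kappa_i\},
$$

where the *kink step* $\kappa_i\in(0,\infty]$ is the step at which variable $i$ reaches a bound. A projected search selects a step by examining $\psi(\alpha)=f(x(\alpha))$.

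Ferry, Gill, Wong and Zhang [7] extend the Wolfe conditions to this function by defining a *quasi-Wolfe step*. Their search uses kink steps as trial steps, with bisection as a safeguard. When no kink remains in the interval of uncertainty, they apply interpolation of the kind used by Moré and Thuente [12]. They remark on the difficulty caused by an interval with very many kinks, but give no bound on the number of evaluations. This raises the question of whether the kinks need to be eliminated at all, and how much of the power of interpolation survives if they are not.

The same question arises for an exact search on a quadratic. Conn, Gould and Toint [5] and Byrd et al. [3] compute the *generalized Cauchy point*, which is the first local minimizer of $\psi$ for $p=-\nabla f(x)$, by visiting the segments of the path in order. If the Hessian is available only through products with vectors, this takes one product per segment. Lin and Moré [10] and Neumaier and Azmi [14] use inexact searches that impose no condition on the derivative at the new point.

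On a straight line, Jin, Jiang and Mokhtari [9] bound the cost of a weak Wolfe search within the BFGS method, and Chewi, Bubeck and Salim [4] give logarithmic bounds for finding an approximate stationary point of a smooth univariate function. Murray and Overton [13] design searches for certain nonsmooth functions by interpolating their smooth constituents separately. The interpolant proposed below is in the same spirit. We are not aware of earlier sharp bounds for a search on a projected path.

### 1.1 Contributions and organization of the paper

(i) Cubic interpolation is extended to intervals that contain kinks. The cost of the resulting search is bounded independently of the dimension and the number of kinks, and no Lipschitz constant need be known (Theorem 3.3). No search that uses only $\psi$ and its one-sided derivatives can have such a bound (Proposition 4.1).

(ii) The leading terms of the bounds are shown to be optimal among all deterministic and randomized searches that evaluate $f$ and $\nabla f$ on the path (Proposition 4.1 and Theorem 4.2). In particular, when there are many kinks, a well-conditioned convex quadratic is as hard as an arbitrary function with a Lipschitz continuous Hessian.

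(iii) The cost of an exact search on a quadratic is determined to within constant factors, with evaluations permitted anywhere in $\mathbb R^n$ (Theorem 5.1). Randomization reduces the exponent from $1/3$ to $2/7$. By contrast, it does not improve the order of complexity when a general smooth univariate function is minimized globally from its values (see Novak [15]).

Section 2 defines the search problem. Section 3 gives the interpolant and the algorithm, and Section 4 gives the matching lower bounds. Exact searches are considered in Section 5, and Section 6 contains the conclusions.

### 1.2 Notation

The two-norm of a vector or matrix is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_j$ is the $j$th coordinate vector. Left and right derivatives are written $\psi'_-$ and $\psi'_+$. If $f$ is quadratic, its Hessian is denoted by $A$, and $\|A\|\le L$. The symbol $C$ denotes an absolute constant that may change from line to line.

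An *evaluation* returns $f$ and $\nabla f$ at one point. The path is known, and arithmetic is exact and not counted. A randomized method *solves* a class of problems with $q$ evaluations if it never uses more than $q$ and succeeds with probability at least $\frac12$ on each problem. By averaging, for any distribution on the class there is then a deterministic method that uses at most $q$ evaluations and succeeds with probability at least $\frac12$.

## 2 The Quasi-Wolfe Search

Let $\sigma=-\psi'_+(0)>0$ and $0<\eta_A<\eta_W<1$. As defined in [7], a step $\alpha>0$ is a *quasi-Wolfe step* if

- **(C1)** $\psi(\alpha)\le\psi(0)-\eta_A\sigma\alpha$,

and at least one of the following holds:

- **(C2)** $|\psi'_-(\alpha)|\le\eta_W\sigma$;
- **(C3)** $|\psi'_+(\alpha)|\le\eta_W\sigma$;
- **(C4)** $\psi$ is not differentiable at $\alpha$, and $\psi'_-(\alpha)\le0\le\psi'_+(\alpha)$.

Observe that (C3) or (C4) holds whenever

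$$
\psi'_-(\alpha)<0\quad\text{and}\quad\psi'_+(\alpha)\ge-\eta_W\sigma.\tag{2.1}
$$

We consider the stage of the search in which an interval of uncertainty is reduced. A step $\bar\alpha$ that violates (C1) is given, together with the evaluations at $x$ and $x(\bar\alpha)$. The *search problem* is to find a quasi-Wolfe step in $(0,\bar\alpha)$ by making further evaluations on the path. Let $N$ be the number of distinct kink steps in $(0,\bar\alpha)$, and define

$$
\bar\eta=\tfrac12(\eta_A+\eta_W),\qquad
\delta=\tfrac12(\eta_W-\eta_A)\sigma,\qquad
K=\frac{L\bar\alpha\|p\|^2}{\delta}.
$$

For example, a quasi-Newton direction satisfies $\sigma\ge\lambda\|p\|^2$, where $\lambda>0$ is a lower bound on the eigenvalues of the approximate Hessian. If $\bar\alpha=1$, then $K\le2L/((\eta_W-\eta_A)\lambda)$.

Let $\omega(\alpha)=\psi(\alpha)-\psi(0)+\bar\eta\sigma\alpha$. An interval with endpoints $\alpha_{\rm low}$ and $\alpha_{\rm high}$, in either order, is called a *bracket* if

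$$
\omega(\alpha_{\rm low})\le\min\{0,\omega(\alpha_{\rm high})\}
$$

and the derivative of $\omega$ at $\alpha_{\rm low}$ in the direction of $\alpha_{\rm high}$ is negative. These are the stage-two conditions of [7], with $\bar\eta$ in place of $\eta_A$ to leave room for interpolation error. The interval $[0,\bar\alpha]$ is a bracket.

**Proposition 2.1.** *If $c$ is interior to a bracket $[a,b]$ and is not a quasi-Wolfe step, then $[a,c]$ or $[c,b]$ is a bracket.*

*Proof.* If $\omega(c)\ge\omega(\alpha_{\rm low})$, then $c$ may replace $\alpha_{\rm high}$. Otherwise, $\omega(c)<\min\{0,\omega(a),\omega(b)\}$, and (C1) holds at $c$. The inequalities $\omega'_-(c)\le0\le\omega'_+(c)$ would imply (2.1), so one of them fails. If $\omega'_-(c)>0$, then $[a,c]$ is a bracket. If $\omega'_+(c)<0$, then $[c,b]$ is a bracket. ∎

## 3 Interpolation Across Kinks

### 3.1 The interpolant

The idea is to interpolate $f$ on the chord joining two points of the path, where there are no kinks, and then correct for the known displacement of the path from the chord.

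Given $[a,b]$, let $h=b-a$, $t=(\alpha-a)/h$, $g_a=\nabla f(x(a))$ and $g_b=\nabla f(x(b))$. Define

$$
d=\frac{x(b)-x(a)}h,\qquad z(\alpha)=x(\alpha)-x(a)-(\alpha-a)d,\qquad \bar g(\alpha)=(1-t)g_a+tg_b.
$$

Let $H$ be the cubic with values $\psi(a)$, $\psi(b)$ and derivatives $g_a^Td$, $g_b^Td$ at $a$ and $b$. The interpolant is

$$
m(\alpha)=H(\alpha)+\bar g(\alpha)^Tz(\alpha).\tag{3.1}
$$

As $z(a)=z(b)=0$, the function $m$ reproduces $\psi(a)$, $\psi(b)$, $\psi'_+(a)$ and $\psi'_-(b)$.

The component $z_i$ is zero unless $a<\kappa_i<b$. In that case

$$
z_i(\alpha)=p_ih\big(\min\{t,t_i\}-tt_i\big),\quad\text{where}\quad t_i=(\kappa_i-a)/h.
$$

Thus $m$ is a piecewise cubic that reduces to the usual cubic interpolant in the absence of kinks. Once the kink steps are sorted, $m$ can be formed with running sums and minimized in $O(n)$ operations. Moreover,

$$
\|z(\alpha)\|\le t(1-t)h\sqrt w,\qquad\|z'_\pm(\alpha)\|\le\sqrt w,\quad\text{where}\quad w=w(a,b)=\sum_{a<\kappa_i<b}p_i^2.\tag{3.2}
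$$

**Lemma 3.1.** *The following estimates hold on $(a,b)$.*

**(a)** $|\psi'_\pm-m'_\pm|\le\frac98Lh\|p\|^2$.

**(b)** *If $f$ is quadratic, then $\psi-m=\frac12z^TAz$ and $|\psi'_\pm-m'_\pm|\le\frac14Lhw$.*

**(c)** *If $\|\nabla^2f\|\le L$ and $\nabla^2f$ has Lipschitz constant $L_2$ on $\Omega$, then*

$$
|\psi'_\pm-m'_\pm|\le\tfrac14Lhw+\tfrac98L_2h^2\|p\|^3.
$$

*Proof.* The derivative of the cubic is $H'=\bar g^Td+6t(1-t)D$, where

$$
D=\frac{\psi(b)-\psi(a)}h-\tfrac12(g_a+g_b)^Td=\int_0^1(\tfrac12-s)\varphi'(s)\,ds,\qquad\varphi(s)=\nabla f(x(a)+shd)^Td.
$$

As $\|d\|\le\|p\|$, we have $|D|\le\frac14Lh\|p\|^2$. Differentiating (3.1) gives

$$
\psi'_\pm-m'_\pm=\big(\nabla f(x(\alpha))-\bar g\big)^Tx'_\pm-6t(1-t)D-(g_b-g_a)^Tz/h.
$$

The path has Lipschitz constant $\|p\|$, so $\|\nabla f(x(\alpha))-\bar g\|\le2t(1-t)Lh\|p\|$. The three terms are therefore bounded by $2$, $\frac32$ and $1$ times $t(1-t)Lh\|p\|^2$. This proves (a).

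If $f$ is quadratic, then $H$ and $\bar g$ are the exact value and gradient on the chord. Taylor's formula and (3.2) give (b).

For (c), let $Q$ be the second-order Taylor polynomial of $f$ at $x(a)$. The error $\psi-m$ is linear in $f$. Apply (b) to $Q$ and (a) to $f-Q$, whose gradient has Lipschitz constant $L_2h\|p\|$ on the convex hull of this part of the path. ∎

### 3.2 Computing a quasi-Wolfe step

A *model step* for a bracket is a global minimizer of $m(\alpha)+\bar\eta\sigma\alpha$ on that bracket.

**Lemma 3.2.** *A model step $\hat\alpha$ is interior to its bracket $[a,b]$. If $|\psi'_\pm-m'_\pm|\le\delta$ on $(a,b)$, then $\hat\alpha$ is a quasi-Wolfe step.*

*Proof.* The function $m(\alpha)-\psi(0)+\bar\eta\sigma\alpha$ has the same endpoint values and inward derivatives as $\omega$. Its minimum is therefore negative and is attained only in the interior. In particular, $m'_-(\hat\alpha)\le-\bar\eta\sigma\le m'_+(\hat\alpha)$. Under the stated error bound,

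$$
\psi'_-(\hat\alpha)\le-\eta_A\sigma\quad\text{and}\quad\psi'_+(\hat\alpha)\ge-\eta_W\sigma,
$$

so (2.1) holds. Also, $\psi(\hat\alpha)\le m(\hat\alpha)+\delta(\hat\alpha-a)\le\psi(0)-(\bar\eta\sigma-\delta)\hat\alpha$, which is (C1). ∎

The model steps are safeguarded by *splitting steps*. A *median* of a finite measure on $(a,b)$ is a point $c\in(a,b)$ such that each of $(a,c)$ and $(c,b)$ has at most half the mass. Let $\mu$ be the measure whose value on an open interval is

$$
\mu(a,b)=\frac{b-a}{\bar\alpha}+\frac{w(a,b)}{\|p\|^2}.\tag{3.3}
$$

Three rules for splitting a bracket $[a,b]$ are considered:

- **(S1)** the midpoint;
- **(S2)** a median of the sum of the uniform probability measure on $(a,b)$ and the probability measure $\mu/\mu(a,b)$;
- **(S3)** a median of the distinct kink steps in $(a,b)$, or the midpoint if there are none.

**Algorithm 1** (A quasi-Wolfe search with interpolation across kinks). Choose a splitting rule and start with the bracket $[0,\bar\alpha]$. For $j=1,2,\dots$, try one model step and then $j$ splitting steps. After each trial, stop if the step is a quasi-Wolfe step, and otherwise reduce the bracket using Proposition 2.1.

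**Theorem 3.3.** *Algorithm 1 finds a quasi-Wolfe step in at most $T+2\sqrt{2T}+2$ evaluations, where $T$ is the least nonnegative integer such that:*

**(a)** *$T\ge\log_2(\frac98K)$, if rule (S1) is used;*

**(b)** *$T\ge\frac12\log_2(\frac94K_2)$, if rule (S2) is used and $f$ is as in Lemma 3.1(c), with*

$$
K_2=\max\{L,\,L_2\bar\alpha\|p\|\}\,\bar\alpha\|p\|^2/\delta;
$$

**(c)** *$T\ge\log_2(N+1)$, if rule (S3) is used and $f$ is quadratic.*

*For a quadratic function, $K_2=K$.*

*Proof.* We show that the error bound of Lemma 3.2 holds for every bracket obtained after $T$ or more splitting steps. None of the quantities used below is increased by a model step.

Rule (S1) halves $h$, so the claim follows from Lemma 3.1(a).

With rule (S2), the fractions of $h$ and of $\mu(a,b)$ that are retained have sum at most one. Their product is at most $\frac14$. The quantity $h\mu(a,b)/\bar\alpha$ is initially at most $2$, and is therefore at most $2\cdot4^{-T}$ after $T$ splitting steps. By Lemma 3.1(c), the error is at most $\frac98\delta K_2\,h\mu(a,b)/\bar\alpha\le\delta$.

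Rule (S3) at least halves the number of interior kinks. After $T$ splitting steps none remains, and $m=\psi$ by Lemma 3.1(b).

If $T=0$, the first trial is accepted. Otherwise, let $j$ be least with $j(j+1)/2\ge T$, so that $j\le\sqrt{2T}+1$. The algorithm stops after at most $T-1+j$ splitting steps and $j+1$ model steps. ∎

## 4 Lower Bounds for the Quasi-Wolfe Search

In the examples, the path is specified by $x=0$, $p>0$ and the kink steps. The corresponding bounds are $\ell_i=0$ and $u_i=p_i\kappa_i$.

### 4.1 Dependence on the number of kinks

**Proposition 4.1.** *A randomized method needs at least $\log_2N-5$ evaluations to solve either of the following classes of search problems with $N$ kinks:*

**(a)** *linear functions, if the method sees only values of $\psi$ and $\psi'_\pm$;*

**(b)** *quadratic functions, if the method sees $f$ and $\nabla f$.*

*Proof.* Let $n=N+1$, $p_i=1$, $\kappa_i=i$ and $\bar\alpha=n$. The points $x(0),\dots,x(n)$ are affinely independent. Their barycentric coordinates $\xi_0,\dots,\xi_n$ satisfy $\xi_i(x(\alpha))=\max\{0,1-|\alpha-i|\}$ on $[0,n]$.

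For an unknown $j\in\{1,\dots,N\}$, let $c_i=-i$ for $i\le j$ and $c_i=i$ for $i>j$. The objective functions for (a) and (b) are

$$
\sum_ic_i\xi_i\qquad\text{and}\qquad\sum_ic_i\xi_i\sum_{|k-i|\le1}\xi_k.
$$

In both cases, $\psi$ is the piecewise-linear function with $\psi(i)=c_i$. Its slope is $-1$ before $j$ and at least $1$ between $j$ and $n$, so $j$ is the only quasi-Wolfe step.

The information returned at $\alpha$ involves only those $c_i$ with $|i-\alpha|<2$. Apart from at most three values of $j$, it takes one of two possible values. Let $s_q$ be the greatest number of values of $j$ for which a deterministic method can succeed with $q$ evaluations in total. Then $s_0=1$ and $s_q\le2s_{q-1}+3$, so $s_q\le2^{q+2}$. Including the two initial evaluations gives $2^{q+4}\ge N/2$. ∎

Part (b) shows that the leading term of Theorem 3.3(c) is optimal. Part (a) applies to the search of [7]. On the same linear functions, Algorithm 1 accepts its first trial step.

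### 4.2 Dependence on the curvature

A gradient consists of $n$ numbers, and could reveal the behavior of $\psi$ far from the trial step. The next construction prevents this while keeping the Hessian as small as Theorem 3.3 allows, up to a slowly growing factor.

**Theorem 4.2.** *Fix $\eta_A$ and $\eta_W$, and let $K_0\to\infty$.*

**(a)** *A randomized method that solves all search problems with $K\le K_0$ needs*

$$
\log_2K_0-O\big((\log\log K_0)^2\big)
$$

*evaluations, even if there are no kinks.*

**(b)** *A randomized method that solves all search problems with $K\le K_0$, $N\le K_0$, and $f$ a strictly convex quadratic of condition number at most $2$, needs*

$$
\tfrac12\log_2K_0-O\big((\log\log K_0)^2\big)
$$

*evaluations.*

*Proof.* **Step 1: a family of univariate functions.** Let $E$ be a positive integer, and define

$$
J=\lfloor\log_2E\rfloor+1,\qquad h_k=2^{\lfloor E/2^k\rfloor-E}\quad(0\le k\le J).
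$$

Then $1=h_0>\dots>h_J=2^{-E}$, and

$$
h_{k-1}h_k^{-2}\le2\cdot2^E,\qquad h_{k-1}h_k^{-3}\le2\cdot4^E.\tag{4.1}
$$

The unknown $\theta$ is one of the $2^E$ multiples of $h_J$ in $[1,2)$. Let $\theta_k$ be $\theta$ rounded down to a multiple of $h_k$, so that $\theta_0=1$ and $\theta_J=\theta$.

Fix a smooth nondecreasing function $S$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. With $r_k(s)=sS(s/h_k)$, define

$$
\phi_k(\alpha)=-\alpha+2r_k(\alpha-\theta_k)+2\sum_{i=1}^k(\theta_i-\theta_{i-1})\,S\Big(\frac{\alpha-\theta_i}{h_i}-1\Big),\qquad\phi=\phi_J.
$$

Then $\phi(0)=0$ and $\phi(4)=2$. As $\theta_i+h_i\ge\theta+h_J$ for every $i$,

$$
\phi'(\alpha)=-1\ \text{ for }\alpha\le\theta,\qquad\phi'(\alpha)\ge1\ \text{ for }\alpha\ge\theta+h_J.\tag{4.2}
$$

The function $\phi_0$ does not depend on $\theta$. The difference $\Delta_k=\phi_k-\phi_{k-1}$ depends only on $\theta_k$, and

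$$
\Delta_k(\alpha)=\begin{cases}-2r_{k-1}(\alpha-\theta_{k-1})&\text{if }\alpha\le\theta_k,\\
2(\alpha-\theta_{k-1})-2r_{k-1}(\alpha-\theta_{k-1})&\text{if }\alpha\ge\theta_k+2h_k.\end{cases}\tag{4.3}
$$

In particular, $\Delta_k$ is supported in $[\theta_{k-1},\theta_{k-1}+2h_{k-1}]\subset[1,3]$. Direct differentiation gives

$$
|\Delta_k^{(i)}|\le Ch_{k-1}h_k^{-i}\qquad(i=0,1,2).\tag{4.4}
$$

Hence $|\phi''|\le CJ2^E$ by (4.1).

For part (a), take $n=1$, $p=1$, $\kappa_1=\infty$, $\bar\alpha=4$ and $f=\phi$. Then $K=O(J2^E)$, and every quasi-Wolfe step lies in $(\theta,\theta+h_J)$.

**Step 2: realization by a quadratic.** Let $\nu$ be a multiple of $2^E$. Take $n=4\nu$, $p_i=\nu^{-1/2}$, $\kappa_i=i/\nu$ and $\bar\alpha=4$.

Given a function $\chi$ with $\chi(0)=0$, let $s_i$ be the slope of its chord on $[(i-1)/\nu,i/\nu]$, and put $s_{n+1}=0$. Let $v[\chi]$ be the vector with components $\sqrt\nu\,(s_i-s_{i+1})$. Then $v[\chi]^Tx(\alpha)$ is the piecewise-linear interpolant of $\chi$ at the points $i/\nu$.

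Suppose that $\chi$ is smooth and supported in $[(j-1)h_k,(j+1)h_k]\subset(0,4)$. Then $v[\chi]$ involves only the variables whose kink steps lie in this interval. There are at most $3\nu h_k$ of these, and $|s_i-s_{i+1}|\le\max|\chi''|/\nu$. Therefore

$$
\|v[\chi]\|\le\sqrt{3h_k}\,\max|\chi''|.\tag{4.5}
$$

Fix a smooth function $\beta$, supported in $[-1,1]$, such that $\sum_{j\in\mathbb Z}\beta(s-j)^2=1$. Let $\beta_{kj}(\alpha)=\beta(\alpha/h_k-j)$, and define

$$
f(y)=\tfrac\lambda2\|y\|^2+v\big[\phi_0-\tfrac\lambda2\|x(\cdot)\|^2\big]^Ty+\sum_{k=1}^J\ \sum_{j:\,1\le jh_k\le3}\big(v[\beta_{kj}]^Ty\big)\big(v[\beta_{kj}\Delta_k]^Ty\big).\tag{4.6}
$$

By (4.4) and (4.5), term $(k,j)$ has a Hessian of norm at most $Ch_{k-1}h_k^{-3}$. For fixed $k$, distinct terms whose indices $j$ are congruent modulo $3$ involve disjoint sets of variables. It follows from (4.1) that the Hessian of the double sum has norm at most $C_0J4^E$, for an absolute constant $C_0\ge1$. With $\lambda=3C_0J4^E$, the eigenvalues of $A$ lie in $[\frac23\lambda,\frac43\lambda]$.

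By construction, $\psi=\phi$ at each point $i/\nu$. Between consecutive points, both functions have second derivatives bounded by $C\lambda$. Rolle's theorem gives $|\psi'_\pm-\phi'|\le C\lambda/\nu$ on $(0,4)$, with the same bound for the right derivative at zero.

Choose $\nu=O(\lambda)$ so that this error is at most $\gamma=\frac14(1-\eta_W)$. Then $|\sigma-1|\le\gamma$ and $\eta_W\sigma<1-\gamma$. By (4.2), every quasi-Wolfe step again lies in $(\theta,\theta+h_J)$. Both $K$ and $N$ are $O(J4^E)$.

**Step 3: the information in an evaluation.** At $y=x(\alpha)$, both factors of term $(k,j)$ in (4.6) vanish unless $|\alpha-jh_k|<h_k$. When they vanish, so does the gradient of that term. Thus, for both families, the result of an evaluation at $\alpha$ is determined by the restrictions of the functions $\Delta_k$ to the windows $(\alpha-2h_k,\alpha+2h_k)$.

Consider a deterministic method. After each trial step $\alpha$, record:

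- whether $\alpha<\theta$;
- the largest $k\in\{1,\dots,J\}$ such that some trial step so far is within $4h_k$ of $\theta$, with $k=0$ if there is none;
- the value of $\theta_k$.

These items determine the result of the evaluation. First, $\theta_k$ determines $\Delta_1,\dots,\Delta_k$. If $k<J$, then $|\alpha-\theta|>4h_{k+1}$, so the window for $\Delta_{k+1}$ lies in one of the two regions of (4.3), and the first item specifies which. Finally, for $i\ge k+2$ we have $|\alpha-\theta|>4h_{i-1}$, so $\Delta_i$ vanishes on its window. By induction, the record determines every trial step and the output.

We now count the records of $q$ evaluations. The first item gives at most $2^q$ possibilities. The sequence of levels $k$ is nondecreasing, so it is specified by the time at which each level is first reached or passed. This gives at most $(q+1)^J$ possibilities. The level increases at most $J$ times. At each increase $|\alpha-\theta|\le4h_k$, which leaves at most nine values for $\theta_k$.

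An output is correct for at most one $\theta$. Success for half the values of $\theta$ therefore requires

$$
2^q\big(9(q+1)\big)^J\ge2^{E-1},
$$

which implies $q\ge E-O((\log E)^2)$. The theorem follows by taking $E$ as large as $K_0$ permits. ∎

## 5 Exact Projected Searches

In this section $f$ is quadratic, $\bar\alpha>0$ is arbitrary, and evaluations may be made anywhere in $\mathbb R^n$. An evaluation is then equivalent to a product with $A$. Let $\Lambda=L\bar\alpha^2\|p\|^2$. A step $\alpha\in[0,\bar\alpha]$ is called *$\varepsilon$-optimal* if

$$
\psi(\alpha)\le\min_{[0,\bar\alpha]}\psi+\varepsilon\Lambda.
$$

**Theorem 5.1.** *Consider paths with at most $N$ kinks, where $N$ and $1/\varepsilon$ are sufficiently large. The least number of evaluations that suffices in the worst case is:*

**(a)** *$\Theta(\min\{N,\varepsilon^{-1/3}\})$ for an $\varepsilon$-optimal step with a deterministic method;*

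**(b)** *$\Theta(\min\{N,\varepsilon^{-2/7}\})$ for an $\varepsilon$-optimal step with a randomized method;*

**(c)** *$\Theta(N)$ for the first local minimizer of $\psi$ on $[0,\bar\alpha]$, with either type of method.*

*The lower bounds hold for $p=-\nabla f(x)$ and $A$ positive definite with condition number less than $5$.*

### 5.1 Upper bounds

By Lemma 3.1(b), evaluations at all the kinks determine $\psi$ exactly. Hence $N$ evaluations always suffice.

Split $[0,\bar\alpha]$ recursively at medians of the measure (3.3). This defines $2^l$ *cells* of level $l$, and the interior of each has measure at most $2^{1-l}$. Let $z_I$ and $m_I$ be the displacement and interpolant associated with a cell $I$ of level $l$. By (3.2) and Lemma 3.1(b),

$$
\|z_I(\alpha)\|\le\bar\alpha\|p\|\,2^{-3l/2},\qquad|\psi(\alpha)-m_I(\alpha)|\le\tfrac12\Lambda8^{-l}\qquad(\alpha\in I).\tag{5.1}
$$

Evaluating at the endpoints of all $q=2^l$ cells and minimizing the interpolants gives a $q^{-3}$-optimal step. This proves the upper bound in (a).

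For (b), the errors in many cells are estimated simultaneously. We use random signs as in the diagonal estimator of Bekas, Kokiopoulou and Saad [2]. The idea of applying such an estimator only to a remainder is used by Meyer et al. [11] and Baston and Nakatsukasa [1]. The allocation of samples across levels follows the multilevel principle of Heinrich and Sindambiwe [8].

**Lemma 5.2.** *Let $\mathcal C$ be a set of cells of level $l$ whose endpoints have been evaluated, and let $k$ be a positive integer. With at most $2k$ products, one can compute continuous functions $\tilde\psi_I$ such that*

$$
\mathbb E\,\max_I|\tilde\psi_I-\psi|\le5\Lambda8^{-l}k^{-1/2}\quad\text{for every }I\in\mathcal C.
$$

*Proof.* For any cell $I$, let $\zeta_I$ be the value of $z_I$ at its splitting point. On a child $I'$ of $I$ we have $z_I(\alpha)=\rho_I(\alpha)\zeta_I+z_{I'}(\alpha)$, where $\rho_I$ is the hat function of height one at the splitting point. If $I=I_0\supset I_1\supset\cdots$ are successive cells containing $\alpha$, it follows that

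$$
\psi(\alpha)=m_I(\alpha)+\tfrac12\sum_{i,j\ge0}\rho_{I_i}(\alpha)\rho_{I_j}(\alpha)\,\zeta_{I_j}^TA\zeta_{I_i}.\tag{5.2}
$$

The series converges absolutely and uniformly by (5.1).

Write $Is$ for the descendant of $I$ specified by a binary word $s$. For each word $s$ of length $i$, form $k_i=\lfloor k4^{-i}\rfloor$ products

$$
A\sum_{I\in\mathcal C}\xi_I\zeta_{Is},
$$

each with fresh independent random signs $\xi_I$. The total number of products is at most $\sum_i2^ik4^{-i}=2k$. Let $y_{Is}$ be the average of the products for $s$, each multiplied by its own sign $\xi_I$. Set $y_{Is}=0$ if $k_i=0$.

If $k_i\ge1$, then for any fixed vector $v$,

$$
\mathbb E\big(v^T(y_{Is}-A\zeta_{Is})\big)^2=\frac1{k_i}\sum_{I'\in\mathcal C,\ I'\ne I}(v^TA\zeta_{I's})^2.
$$

The vectors $\zeta_{I's}$ have disjoint supports. Bessel's inequality, (5.1) and $k_i\ge\frac12k4^{-i}$ give

$$
\Big(\mathbb E\big(v^T(y_{Is}-A\zeta_{Is})\big)^2\Big)^{1/2}\le\sqrt2\,2^ik^{-1/2}\,L\|v\|\,\bar\alpha\|p\|\,2^{-3(l+i)/2}.\tag{5.3}
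$$

This also holds if $k_i=0$, because then $2^ik^{-1/2}>1$.

Define $\tilde\psi_I$ by replacing the inner products with indices $(i,j)$ and $(j,i)$ in (5.2) by $\zeta_{I_j}^Ty_{I_i}$, for $i\le j$. As $\alpha$ ranges over $I$, there are $2^j$ possible pairs $(I_i,I_j)$. The expected maximum error over these pairs is at most $2^{j/2}$ times the largest root-mean-square error. By (5.1) and (5.3), this is at most

$$
\sqrt2\,\Lambda8^{-l}k^{-1/2}\,2^{-i/2}\,2^{-j}.
$$

Summing over $0\le i\le j$ gives the result. ∎

The lemma is combined with a variant of the median elimination method of Even-Dar, Mannor and Mansour [6]. Let $q=2^l\ge4$, and start with all the cells of level $l$. Round $r=0,\dots,l-2$ begins with $k=q2^{-r}$ cells of level $l+r$ and proceeds as follows.

1. Apply Lemma 5.2 to these cells with this value of $k$.
2. Retain the $k/4$ cells with the least values of $\min_I\tilde\psi_I$.
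3. Split each retained cell and evaluate at its splitting point.

Two cells of level $2l-1$ remain at the end, and the minimizer of their interpolants is returned. At most $6q$ evaluations are used.

Consider one round, conditional on the preceding rounds. Let $\mathcal E_I=\max_I|\tilde\psi_I-\psi|$, and let $I^*$ be a current cell containing the least value of $\psi$. If $I^*$ is discarded, then every retained cell $I$ satisfies

$$
\min_I\psi\le\min_{I^*}\psi+\mathcal E_{I^*}+\mathcal E_I.
$$

Averaging over the retained cells shows that the least available value increases by at most $\mathcal E_{I^*}+\frac4k\sum_I\mathcal E_I$, where the sum is over all $k$ cells. By Lemma 5.2, the expected increase is at most $25\Lambda q^{-7/2}2^{-5r/2}$.

By (5.1), the final minimization adds at most $8\Lambda q^{-6}$. The total expected error is therefore at most $32\Lambda q^{-7/2}$. By Markov's inequality, the output is $64q^{-7/2}$-optimal with probability at least $\frac12$. This proves the upper bound in (b).

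### 5.2 Lower bounds

We first construct a path on which only the diagonal of an unknown matrix affects $\psi$. For an integer $B\ge1$, let

$$
n=3B,\qquad x=0,\qquad p_i=n^{-1/2},\qquad\kappa_i=9+i/n,\qquad\bar\alpha=10.
$$

Let $W$ be the matrix with orthonormal columns $v_j=(-e_{3j-2}+2e_{3j-1}-e_{3j})/\sqrt6$, $j=1,\dots,B$. Then $b_j(\alpha)=v_j^Tx(\alpha)$ is a hat function of height $(6n^3)^{-1/2}$, supported on $[\kappa_{3j-2},\kappa_{3j}]$. These supports are disjoint.

For a symmetric matrix $M$ with $\|M\|\le\frac13$, define

$$
f(y)=f_0(y)+\tfrac12y^TWMW^Ty,\qquad f_0(y)=\tfrac12\|y\|^2+g^Ty+\text{constant}.
$$

Each evaluation is determined by one product with $M$. The two initial evaluations do not depend on $M$. With $\psi_0(\alpha)=f_0(x(\alpha))$,

$$
\psi(\alpha)=\psi_0(\alpha)+\tfrac12\sum_jM_{jj}\,b_j(\alpha)^2.\tag{5.4}
$$

On the segment ending at $\kappa_i$, the function $\psi_0$ has second derivative $c_i=(n-i+1)/n\in(0,1]$. The affine part of $f_0$ can contribute any continuous function that is linear on each segment. Two choices are used.

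**Choice I.** Require $(\psi_0)'_-(\kappa_1)=0$ and

$$
\psi_0(\kappa_{3j-2})=\psi_0(\kappa_{3j-1})=\frac{c_{3j-1}}{8n^2},\qquad\psi_0(\kappa_{3j})=\frac1{n^2}.
$$

On a segment adjacent to $\kappa_{3j}$, the mean slope has magnitude at least $7/(8n)$, and the slope differs from its mean by at most $1/(2n)$. Thus $\psi_0$ is monotone on these segments, as it is on $[0,\kappa_1]$. It follows that $\psi_0\ge0$, with equality at the midpoint of each interval $[\kappa_{3j-2},\kappa_{3j-1}]$. At this midpoint, $b_j^2=1/(24n^3)$.

**Choice II.** Require $(\psi_0)'_-(\kappa_i)=0$ for every $i$. Then $\psi_0$ is strictly decreasing on $[0,\bar\alpha]$.

For either choice, the one-sided derivatives of $\psi_0$ at the kinks have magnitude at most $3/(2n)$. Their difference at $\kappa_i$ is $p_i(g_i+p_i\kappa_i)$, so $d_i=-g_i/p_i$ lies in $[6,13]$. The change of variables $y_i\mapsto\sqrt{d_i}\,y_i$ leaves $\psi$ unchanged and makes the direction equal to the negative gradient. In the new variables the Hessian has eigenvalues in $[\frac2{39},\frac29]$, and $\Lambda<300$. These problems therefore have the properties stated in Theorem 5.1.

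*Proof of the lower bound in (a).* Consider a deterministic method with $q$ evaluations. Take $B=2(q+1)$ and Choice I, and run the method with $M=0$. Let $\alpha$ be its output, and let $V$ be spanned by the $q$ query vectors and $W^Tx(\alpha)$.

If $P$ is the orthogonal projector onto $V^\perp$, the run is the same for $M=-\frac13P$. For this matrix, $\psi(\alpha)=\psi_0(\alpha)\ge0$. The trace of $P$ is at least $B/2$, so some $P_{jj}\ge\frac12$. Then (5.4) gives $\min\psi\le-1/(288n^3)$.

As $n=6(q+1)$, the method fails if $q+1$ is less than a sufficiently small multiple of $\min\{N,\varepsilon^{-1/3}\}$. ∎

For randomized methods, the diagonal is hidden by Gaussian off-diagonal entries. Gaussian noise is used in a related way by Simchowitz, El Alaoui and Recht [16] for eigenvalue problems. Here the diagonal carries no noise, so a product may reveal a diagonal entry exactly. The next lemma limits the number of entries that can be revealed.

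Let $\operatorname{off}(Y)$ denote $Y$ with its diagonal set to zero. For a subspace $V\subset\mathbb R^B$, define

$$
\mathcal Y_V=\operatorname{span}\{vy^T+yv^T:v\in V,\ y\in\mathbb R^B\},\qquad\mathcal H_V=\operatorname{off}(\mathcal Y_V).
$$

A symmetric matrix vanishes on $V$ if and only if it is orthogonal to $\mathcal Y_V$ in the Frobenius inner product. Every matrix in $\mathcal Y_V$ has rank at most $2\dim V$.

An index $j$ is *exposed* by $V$ if $|Y_{jj}|>2\|\operatorname{off}(Y)\|_F$ for some $Y\in\mathcal Y_V$. This property is preserved when $V$ is enlarged, and it holds if $e_j\in V$.

**Lemma 5.3.** *At most $8\dim V$ indices are exposed. If $j$ is not exposed, there is a unique $Z_V\in\mathcal H_V$ that agrees with $e_je_j^T$ on $V$, and $\|Z_V\|_F\le2$.*

*Proof.* Suppose that $R$ indices are exposed. For each of them, choose $Y_j\in\mathcal Y_V$ with $[Y_j]_{jj}=1$ and $\|\operatorname{off}(Y_j)\|_F<\frac12$. Let $Y=\sum_j\xi_jY_j$, with independent random signs. Then $\mathbb E\|\operatorname{off}(Y)\|_F^2\le R/4$, and each exposed $j$ satisfies $|Y_{jj}|\ge1$ with probability at least $\frac12$.

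The matrix $Y$ approximates its own diagonal part and has rank at most $2\dim V$. The Eckart–Young theorem gives

$$
\|\operatorname{off}(Y)\|_F^2\ge\#\{j:|Y_{jj}|\ge1\}-2\dim V.
$$

Taking expectations yields $R/4\ge R/2-2\dim V$, as required.

If $j$ is not exposed, then $\operatorname{off}(Y)\mapsto Y_{jj}$ is a well-defined linear functional on $\mathcal H_V$ of norm at most $2$. A matrix $Z\in\mathcal H_V$ represents this functional precisely when $Z-e_je_j^T$ is orthogonal to $\mathcal Y_V$. ∎

**Lemma 5.4.** *Let $B=64(q+1)$. Let $G$ be a standard Gaussian element, for the Frobenius inner product, of the space of symmetric $B\times B$ matrices with zero diagonal. Let $j$ be uniform on $\{1,\dots,B\}$ and independent of $G$. For either fixed sign, a deterministic method that makes $q$ products with $G\pm\frac18e_je_j^T$ identifies $j$ with probability at most $\frac14$.*

*Proof.* Append a final product with the coordinate vector named by the method. Success then implies that $j$ is exposed by the span of the queries. If the method is run on $G$ alone, Lemma 5.3 shows that $j$ is exposed with probability at most $\frac18$.

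Fix $j$, and let $V_s$ be the span of the first $s$ queries. Stop the method just before any query that would expose $j$. Until that time, the answers for $G\pm\frac18e_je_j^T$ are those for $G\pm\frac18Z_{V_s}$, which has zero diagonal. For any symmetric matrix with zero diagonal, its action on $V_s$ and its projection onto $\mathcal H_{V_s}$ determine each other.

The new information at step $s$ is therefore a projection onto the orthogonal complement of $\mathcal H_{V_{s-1}}$ in $\mathcal H_{V_s}$. This subspace is determined by the preceding answers. Conditional on those answers, the projection is Gaussian with identity covariance. Its mean is zero in the run on $G$. In the perturbed run its mean is $\pm\frac18(Z_{V_s}-Z_{V_{s-1}})$, because $Z_{V_{s-1}}$ is the projection of $Z_{V_s}$ onto $\mathcal H_{V_{s-1}}$.

The increments $Z_{V_s}-Z_{V_{s-1}}$ are mutually orthogonal, so their squared norms sum to at most $4$. By the chain rule, the Kullback–Leibler divergence between the two stopped runs is at most $\frac12\cdot\frac1{64}\cdot4=\frac1{32}$. By Pinsker's inequality, the probabilities of being stopped differ by at most $\frac18$. Averaging over $j$ completes the proof. ∎

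*Proof of the lower bounds in (b) and (c).* Take $B=64(q+1)$ and $M=\tau(G\pm\frac18e_je_j^T)$. The standard estimate $\mathbb E\|G\|\le C\sqrt B$ (see Vershynin [17, Section 4.4]) and Markov's inequality give an absolute constant $c>0$ such that, for $\tau=c/\sqrt B$, we have $\|M\|\le\frac13$ with probability at least $\frac78$.

An output $\alpha$ satisfies $b_i(\alpha)\ne0$ for at most one index $i$. By Lemma 5.4, any deterministic method with $q$ evaluations has

$$
\|M\|\le\tfrac13\quad\text{and}\quad b_j(\alpha)=0\tag{5.5}
$$

with probability at least $\frac58$. This probability does not decrease if we condition on $\|M\|\le\frac13$. It therefore suffices to show that (5.5) implies failure.

For (b), use Choice I and the negative sign. Then (5.4) and (5.5) give $\psi(\alpha)\ge0$, whereas

$$
\min\psi\le-\frac{\tau}{384n^3}=-c'(q+1)^{-7/2}
$$

for an absolute constant $c'>0$. The method fails if $q+1$ is less than a sufficiently small multiple of $\min\{N,\varepsilon^{-2/7}\}$.

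For (c), use Choice II and the positive sign. The function $\psi$ is strictly decreasing up to $\kappa_{3j-2}$, and

$$
\psi'_+(\kappa_{3j-2})<0<\psi'_-(\kappa_{3j-1}).
$$

Its first local minimizer lies in $(\kappa_{3j-2},\kappa_{3j-1})$, where $b_j\ne0$. Thus the method fails whenever $192(q+1)\le N$. ∎

Both randomization and evaluations off the path are needed to obtain the exponent $2/7$. On the path, each query is a multiple of a coordinate vector. With Choice I, $B=4(q+1)$ and $M=-\frac13e_je_j^T$ for a uniform $j$, all $q$ queries and the output miss the $j$th hat function with probability at least $\frac34$. The error is then at least $1/(144n^3)$.

## 6 Summary and Conclusions

The kinks of a projected path need not be eliminated before interpolation is used. The gradients at the ends of an interval define a piecewise-cubic model whose error bound does not depend on the number of kinks. With this model, a quasi-Wolfe step has the same worst-case cost, to leading order, as a Wolfe step on a straight line.

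The cost of the kinks appears when the objective is smoother. On a path with many kinks, a well-conditioned quadratic requires $(\frac12+o(1))\log_2K$ evaluations in the worst case, so smoothness beyond a Lipschitz continuous Hessian gives no further benefit. An exact search on a quadratic costs a power of the reciprocal accuracy until the cost reaches the order of the number of kinks. For the generalized Cauchy point, visiting every segment is optimal to within a constant factor when the Hessian is available only through products.

All the results are worst-case bounds in exact arithmetic, and Algorithm 1 has not been tested numerically. The lower bounds of Section 4 concern evaluations on the path. Whether evaluations elsewhere can reduce the cost of a quasi-Wolfe step is not settled here.
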